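# Borrowing strength across a class of functionals in mode regression. Exact rates and root-n estimation of modal curves

Claude

*Autonomous unpublished manuscript*

**Abstract** - Let $\Theta_\varphi(x)$ be the conditional mode of $\varphi(Z)$ given $X=x$, where $Z$ is a random curve and $\varphi$ ranges over a class of functionals. These modes are usually estimated one at a time, and the class is a cost, paid through its entropy. We ask whether the other members of the class can instead help to estimate a given mode. For affine families of functionals we find the exact minimax rate, logarithms included. It is polynomially faster than the classical optimal rate as soon as the mode is smoother in $\varphi$ than the derivative of the density is in its argument. When the mode is linear in $\varphi$, five functionals suffice to reach the rate of mean regression, which is $n^{-1/2}$ in the absence of covariates, and four do not. Under the same hypotheses, every estimator that treats one functional at a time remains at the classical rate. In a Hilbert space, the whole modal curve is estimated at the rate of mean regression. The upper bounds hold for dependent data without mixing conditions.

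## 1. INTRODUCTION

Consider a covariate $X$ in a semi-metric space $(E,d)$, a response $Z$ in a space $F$ of curves, and a class $\mathcal C$ of real functionals on $F$. Write $g_\varphi(\cdot|x)$ for the conditional density of $\varphi(Z)$ given $X=x$, and $\Theta_\varphi(x)$ for its maximizer. Chaouch, Laïb and Louani (2014) estimate this mode by maximizing
$$y\mapsto\sum_{i=1}^nK\Big(\frac{d(x,X_i)}h\Big)H\Big(\frac{y-\varphi(Z_i)}h\Big),\tag{1}$$
and bound the error uniformly over $\mathcal C$ for stationary ergodic data. One of their hypotheses is the continuity of $\varphi\mapsto\Theta_\varphi(x)$, which serves in a covering argument.

The question of this paper is whether the regularity of that map carries statistical information. Can the mode of the daily peak load, say, be estimated at a faster rate by looking at other functionals of the same load curves?

We fix $k\ge1$ and measurable functionals $\psi_0,\dots,\psi_k$, not necessarily linear, and take
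$$\mathcal C=\Big\{\varphi_u=\psi_0+\sum_{j=1}^ku_j\psi_j:\ u\in U=[0,1]^k\Big\}.$$
Suppose that the densities have smoothness $s\ge2$, that the mode has smoothness $\beta$ in $x$ and $\gamma$ in $u$, and that $\mathbb P(d(x,X)\le a)\asymp a^q$. We show that the minimax error, uniformly over $\mathcal C$, is $n^{-1/\Delta}$ times an explicit logarithmic factor, where
$$\Delta=2+\frac q\beta+\frac{\min(k,3)}{\max(\gamma,s-1)}+\frac{(3-k)_+}{s-1}.\tag{2}$$
Mean regression corresponds to $2+q/\beta$, and classical mode regression to $2+q/\beta+3/(s-1)$. Thus, when $\gamma>s-1$, each of the first three directions in the class replaces one unit $1/(s-1)$ by $1/\gamma$.

We write $\gamma=\infty$ when the mode is affine in $u$. With $s=2$ and no covariate, the exact rates are then as follows, the first being classical.

| Number $k+1$ of functionals | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
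| Minimax rate | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-1/3}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |

This case is the direct way to model a functional response through modes. It holds for linear functionals when $Z=m(X)+\varepsilon$ and every linear functional of $\varepsilon$ has conditional mode zero. This is a real restriction, but it does not force symmetry (Section 3). We show that $m$ is then a weighted conditional mean, with inverse-cube weights, and we estimate it at a dimension-free rate.

For a single real variable, the optimality of $n^{-(s-1)/(2s+1)}$ is classical; see Tsybakov (1990), Donoho and Liu (1991), Arias-Castro *et al.* (2021) and the survey of Chacón (2020). Conditional modes were studied by Dabo-Niang and Laksaci (2007) for functional covariates, by Chen *et al.* (2016) in finite dimension, and by Yuan and Dette (2022) under dependence. Bouzebda *et al.* (2016) give limit laws for (1). Each of these estimators uses one scalar response at a time. A linear model in the covariate does not remove the cost of smoothing the response (Kemp and Santos Silva, 2012). Parametric or nearly parametric rates were known under symmetry (Lee, 1993) and for supersmooth densities (Ho and Walker, 2021). To our knowledge, smoothing over the class $\mathcal C$ has not been considered.

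Several tools are borrowed. Our criterion is that of local polynomial mode regression (Yao *et al.*, 2012), with the index $u$ in place of the covariate. Its variance is bounded by the Fourier argument behind the smoothing property of the Radon transform (Natterer, 1986), and the gain is akin to that of partial means (Newey, 1994). A coarse-to-fine search for a mode appears in Arias-Castro *et al.* (2021). Taking a median over blocks goes back to Nemirovsky and Yudin (1983).

## 2. RESULTS

Fix $x\in E$. Let $\mathcal F_i$ be generated by the first $i$ pairs $(X_j,Z_j)$, and $\mathcal G_i$ by $\mathcal F_i$ and $X_{i+1}$. Put
$$Y=\psi_0(Z),\qquad W=(\psi_1(Z),\dots,\psi_k(Z)),\qquad V=(Y,W),$$
so that $\varphi_u(Z)=Y+\langle u,W\rangle$. We write $g_u,\Theta_u$ for $g_{\varphi_u},\Theta_{\varphi_u}$. The $C^r$ norm is the maximum of the sup norms of the derivatives of order at most $\lceil r\rceil-1$ and of the Hölder constants, with exponent $r-\lceil r\rceil+1$, of the highest ones.

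Let $s\ge2$, $\beta\in(0,1]$, $\gamma\in(0,\infty]$ and $L\ge1$. Conditions **A2**–**A4** are imposed for all $x'$ with $d(x,x')\le1$.

**A1** The law of $Z_i$ given $\mathcal G_{i-1}$ is $P_{X_i}$, for a Markov kernel $(P_{x'})$.

**A2** Under $P_{x'}$, the vector $V$ has a density bounded by $L$.

**A3** For all $u\in U$ and $y\in\mathbb R$,

- (i) $\|g_u(\cdot|x')\|_{C^s}\le L$;
- (ii) $g_u(\Theta_u(x')|x')-g_u(y|x')\ge L^{-1}\min\{(y-\Theta_u(x'))^2,1\}$;
- (iii) $|\Theta_u(x')-\Theta_u(x)|\le L\,d(x,x')^\beta$.

**A4** The map $u\mapsto\Theta_u(x')$ has $C^\gamma(U)$ norm at most $L$. For $\gamma=\infty$, this means that it is affine and bounded by $L$.

**Comments on the hypotheses.** Condition **A1** is the Markov-type hypothesis of Chaouch *et al.*, stated for the whole conditional law. Condition **A3** is standard, and **A4** quantifies their continuity hypothesis. Condition **A2** says that the functionals really differ. Some such condition is needed, since nothing can be gained if $W=0$. No smoothness of the joint density is assumed.

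Throughout, $c$ and $C$ are positive constants depending only on the parameters in the hypotheses and on the kernel $H$ below. For a target accuracy $\delta\in(0,1/3]$, set $h=\delta^{1/(s-1)}$ and $b=\delta^{1/\gamma}$, so that $b=1$ if $\gamma=\infty$. Define
$$\sigma^2=\begin{cases}h^{-3},&\gamma\le s-1,\\ b^{-k}h^{k-3},&\gamma>s-1,\ k\le2,\\ b^{-3}\log(1/\delta),&\gamma>s-1,\ k=3,\\ b^{-3},&\gamma>s-1,\ k\ge4,\end{cases}\qquad\qquad N(\delta)=\frac{\sigma^2}{\delta^2}\log\frac eb.$$
Let $H$ be a kernel whose Fourier transform $\widehat H$ is smooth, even, $[0,1]$-valued, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $H_t=t^{-1}H(\cdot/t)$. For a cube $Q\subset U$ of side $b$ and a bounded measurable $\theta:Q\to\mathbb R$, let $\|\theta\|_Q=\sup_Q|\theta|$ and
$$f_\theta(y,w)=b^{-k}\int_QH_h\big(\theta(u)-y-\langle u,w\rangle\big)\,du.$$

The gain comes from the following proposition: averaging over the class reduces the usual variance factor $h^{-3}$ to $\sigma^2$.

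**Proposition 1.** *Under **A2** and **A3**(i), for $d(x,x')\le1$,*
$$\mathbb E_{x'}\big[(f_\theta(V)-f_{\theta'}(V))^2\big]\le C\sigma^2\|\theta-\theta'\|_Q^2.$$

We now define the estimator. Let $T_1<T_2<\cdots$ be the indices $i$ with $d(x,X_i)\le\delta^{1/\beta}$, and let $M_n$ be the number of them not exceeding $n$. Put $\nu=\lceil\sigma^2/\delta^2\rceil$ and fix an integer $B\ge1$. If $M_n<B\nu$, the estimator is zero. Otherwise, split $T_1,\dots,T_{B\nu}$ into $B$ consecutive blocks of length $\nu$.

Cover $U$ by at most $(2/b)^k$ cubes $Q\subset U$ of side $b$, and assign each $u$ to one cube containing it. Let $\Pi$ be the space of polynomials of degree at most $\lceil\gamma\rceil-1$, or at most $1$ if $\gamma=\infty$. Set $r_j=R2^{-j}$, and let $\Lambda_j$ be a maximal $\kappa r_j$-separated subset of $(\Pi,\|\cdot\|_Q)$. The constants $R$ and $\kappa$ are fixed in Section 4. For each cube and each block, start from $\hat\pi_0=0$ and choose
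$$\hat\pi_{j+1}\in\arg\max\Big\{\sum_{i\in\text{block}}f_\pi(V_i):\ \pi\in\Lambda_j,\ \|\pi-\hat\pi_j\|_Q\le2r_j\Big\}.$$
Stop at the first $J$ with $r_J\le\delta$. Finally, let $\hat\Theta_u$ be a median of the $B$ values $\hat\pi_J(u)$.

**Theorem 1.** *Under **A1**–**A4**, for all $n$, $B$ and $\delta$,*
$$\mathbb P\Big(\sup_{u\in U}|\hat\Theta_u-\Theta_u(x)|>C\delta,\ M_n\ge B\nu\Big)\le(2/b)^ke^{-B}.$$

Taking $B$ of order $\log(e/b)$, accuracy $C\delta$ is reached once the ball of radius $\delta^{1/\beta}$ has been visited a number of times of order $N(\delta)$. The next theorem shows that this number is optimal, and that the gain is not due to hidden smoothness of the individual densities.

**Theorem 2.** *Suppose that $(\psi_0,\dots,\psi_k):F\to\mathbb R^{k+1}$ has a measurable right inverse, as do linearly independent continuous linear functionals. Let the pairs be i.i.d., with any given law of $X$, and put $F_x(a)=\mathbb P(d(x,X)\le a)$. There are $L_0,c,\delta_0>0$ such that the following holds for $L\ge L_0$ and $\delta\le\delta_0$.*

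*(i) If $nF_x(\delta^{1/\beta})\le N(\delta)$, then for every estimator $\tilde\Theta$ there is a kernel satisfying **A2**–**A4** under which*
$$\mathbb P\Big(\sup_{u\in U}|\tilde\Theta_u-\Theta_u(x)|\ge c\delta\Big)\ge\frac14.$$

*(ii) If $nF_x(\delta^{1/\beta})\le\delta^{-2}h^{-3}$, then for every estimator $\tilde\Theta$ based only on $(X_i,Y_i)_{i\le n}$ there is a kernel satisfying **A2**–**A4**, with $\gamma=\infty$, under which $\mathbb P(|\tilde\Theta-\Theta_0(x)|\ge c\delta)\ge1/4$.*

**Remark 1.** For i.i.d. data, $M_n$ is binomial. Hence, if $F_x(a)\asymp a^q$, the smallest uniform error that can be guaranteed with probability $9/10$ has exact order
$$\big((\log n)^\iota/n\big)^{1/\Delta},\qquad \iota=\mathbf 1\{\gamma<\infty\}+\mathbf 1\{k=3,\ \gamma>s-1\},$$
with $\Delta$ given by (2). The case $q=0$ covers the absence of a covariate. Part (ii) applies to (1) for every choice of kernels, bandwidths and preassigned search interval.

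We turn to the whole modal curve, under the following additional hypothesis.

**A5** The space $F$ is a separable Hilbert space, and $\psi_j=\langle\zeta_j,\cdot\rangle$ with $\zeta_0,\dots,\zeta_k$ orthonormal. For $d(x,x')\le1$ there is $m(x')\in F$ such that, for every $\zeta\ne0$, the variable $\langle\zeta,Z\rangle$ has under $P_{x'}$ a continuous density, maximal at $\langle\zeta,m(x')\rangle$. Moreover,
$$\|m(x')-m(x)\|\le L\,d(x,x')^\beta,\qquad \mathbb E_{x'}\|Z-m(x')\|^\alpha\le L,$$
where $\alpha>2$ and $k+1>6\alpha/(\alpha-2)$.

Take $\gamma=\infty$, so that $\nu=\lceil\delta^{-2}\rceil$. Let $e_1,\dots,e_k$ be the canonical basis of $\mathbb R^k$. Put $\hat\mu=(\hat\Theta_0,\hat\Theta_{e_1}-\hat\Theta_0,\dots,\hat\Theta_{e_k}-\hat\Theta_0)$ and, when $M_n\ge2B\nu$,
$$\hat m=\frac{\sum_{l=B\nu+1}^{2B\nu}|V_{T_l}-\hat\mu|^{-3}Z_{T_l}}{\sum_{l=B\nu+1}^{2B\nu}|V_{T_l}-\hat\mu|^{-3}}.$$

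**Theorem 3.** *Under **A1**–**A5** with $\gamma=\infty$,*
$$\mathbb P\big(\|\hat m-m(x)\|>C\delta,\ M_n\ge2B\nu\big)\le C/B.$$

**Remark 2.** In the setting of Remark 1, the modes of all linear functionals of norm at most one are thus estimated simultaneously, with any prescribed probability, at the rate $n^{-\beta/(2\beta+q)}$ of mean regression. In infinite dimension, this class is neither totally bounded in norm nor a Vapnik–Chervonenkis class.

### 2.1 Application to ergodic time series

Put $S_n(a)=\sum_{i\le n}\mathbb P(d(x,X_i)\le a\,|\,\mathcal F_{i-1})$. Suppose that there is $c_x>0$ such that, for every deterministic sequence $a_n\to0$,
$$S_n(a_n)\ge c_x\,n\,a_n^q\quad\text{for all large }n,\ \text{almost surely}.\tag{3}$$
Hypothesis A1 of Chaouch *et al.* gives (3) when, in their notation, $\phi(a)=a^q$ and $f_1(x)>0$.

**Corollary 1.** *Assume **A1**–**A4** and (3). Let $\iota'=1+\mathbf 1\{k=3,\gamma>s-1\}$. Choose $B_n=\lceil(2+k/\gamma)\log n\rceil$ and $\delta_n=A((\log n)^{\iota'}/n)^{1/\Delta}$, with $A$ large enough. Then*
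$$\sup_{u\in U}|\hat\Theta_u-\Theta_u(x)|=O_{a.s.}(\delta_n).$$

**Remark 3.** The tuning uses $s,\beta,\gamma$ and $L$; adaptation is not treated here. Theorems 1–3 allow arbitrary small ball probabilities. When these are exponentially small, the covariate dictates the rate and the gain is invisible in its order.

## 3. EXAMPLES

### 3.1 Peak load and energy

Let $Z_i$ be the load curve of day $i$, and let $X_i=Z_{i-1}$. Take for $\psi_0$ the peak, and for $\psi_j$ the energy consumed in the $j$-th of $k$ time slots. These are the two kinds of functionals forecast by Chaouch *et al.* Then $\varphi_u(Z)$ is a bill made of a demand charge and time-of-use prices $u$, and $\Theta_0(x)$ is the modal forecast of the peak.

Under **A1**–**A4** with $\gamma>s-1$, Theorem 1 uses the energies to improve the rate for the peak itself. With four slots, the rate no longer depends on $s$. Whether the modal bill is this smooth in the prices for a given data set is an empirical question that we do not address.

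### 3.2 A skewed curve with a modal curve

For the uniform law on a convex body, linearity of the modes forces central symmetry (Makai *et al.*, 2000). For general laws it does not.

Let $G$ be a centred Gaussian element of $F$ with injective covariance and law $P_G$, and let $G_0=\langle\zeta_0,G\rangle$ have variance one. For a small $a>0$, let $G'$ and $G''$ have the laws $(1-a\sin G_0)P_G$ and $(1+4a\sin G_0)P_G$. Let $\varepsilon$ equal $G'$ or $2G''$, each with probability $1/2$.

Write $\mathfrak n$ for the standard normal density. If $\langle\zeta,G\rangle$ has variance one and correlation $\varrho$ with $G_0$, then $\langle\zeta,\varepsilon\rangle$ has density
$$\tfrac12\mathfrak n(y)+\tfrac14\mathfrak n(y/2)+a\,e^{-(1-\varrho^2)/2}\big\{\mathfrak n(y/2)\sin(\varrho y/2)-\tfrac12\mathfrak n(y)\sin(\varrho y)\big\}.$$
Its derivative vanishes at zero. By the argument of Lemma 2 below, zero is its nondegenerate global mode for all $\varrho\in[-1,1]$ when $a$ is small. Its mean is $\frac72a\varrho e^{-1/2}$, which is nonzero when $\varrho\ne0$.

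Now let $m$ be $\beta$-Hölder and $Z_i=m(X_i)+\varepsilon_i$, where $\varepsilon_i$ is a copy of $\varepsilon$ independent of $\mathcal G_{i-1}$. This model satisfies **A1**–**A5** for $k\ge6$ and suitable $\alpha$ and $L$. Mean regression does not estimate $m$ in it.

## 4. PROOFS

For the upper bounds, we modify the sequence after time $n$ by setting $X_i=x$ and drawing $Z_i$ independently from $P_x$. Condition **A1** is preserved and all the $T_l$ become finite. On the events in Theorems 1 and 3, the estimators agree with those computed from the modified sequence, so it suffices to study the latter.

Since $\{T_l=i\}\in\mathcal G_{i-1}$, the $\sigma$-fields $\mathcal H_l=\mathcal G_{T_l-1}$ form a filtration. The variable $Z_{T_l}$ is $\mathcal H_{l+1}$-measurable, and its law given $\mathcal H_l$ is $P_{X_{T_l}}$.

**Proof of Proposition 1.** Let $D_t$ be the difference $f_\theta-f_{\theta'}$ computed with bandwidth $t$ in place of $h$. Jensen's inequality and the bound $g_u\le L$ give
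$$\mathbb E_{x'}D_t(V)^2\le L\sup_{u\in Q}\int\big(H_t(\theta(u)-y)-H_t(\theta'(u)-y)\big)^2dy\le Ct^{-3}\|\theta-\theta'\|_Q^2.\tag{4}$$
This settles the case $\gamma\le s-1$.

Otherwise $h<b$. Set
$$A(\tau,u)=\big(\widehat H(h\tau)-\widehat H(b\tau)\big)\big(e^{i\tau\theta(u)}-e^{i\tau\theta'(u)}\big)\mathbf 1_Q(u).$$
This function vanishes unless $1/b\le|\tau|\le2/h$, and $|A(\tau,u)|\le|\tau|\,\|\theta-\theta'\|_Q$. Fourier inversion and the substitution $\xi=\tau u$ yield
$$(D_h-D_b)(y,w)=\frac1{2\pi b^k}\iint|\tau|^{-k}A(\tau,\xi/\tau)\,e^{-i(\tau y+\langle\xi,w\rangle)}\,d\xi\,d\tau.$$
By **A2** and Plancherel's theorem in $\mathbb R^{k+1}$,
$$\mathbb E_{x'}(D_h-D_b)(V)^2\le Cb^{-2k}\iint|\tau|^{-k}|A(\tau,u)|^2du\,d\tau\le Cb^{-k}\|\theta-\theta'\|_Q^2\int_{1/b}^{2/h}\tau^{2-k}d\tau.$$
The last integral is at most $Ch^{k-3}$ for $k\le2$, at most $C\log(1/\delta)$ for $k=3$, and at most $Cb^{k-3}$ for $k\ge4$. Combining this with (4) for $t=b$, and noting that $b^{-3}\le\sigma^2$, proves the claim. $\square$

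Fix a cube $Q$. Let $\pi^*\in\Pi$ be the Taylor polynomial of $u\mapsto\Theta_u(x)$ at the centre of $Q$. By **A4**, $\|\pi^*-\Theta_\cdot(x)\|_Q\le C_0\delta$, with $C_0$ depending only on $k,\gamma,L$. We set $R=L+C_0$. Then
$$\|\pi^*\|_Q\le R,\qquad \|\pi^*-\Theta_\cdot(x')\|_Q\le R\delta\quad\text{if }d(x,x')\le\delta^{1/\beta}.\tag{5}$$

**Lemma 1.** *There are constants $\kappa\in(0,1)$ and $c_1,C_1>0$ with the following property. Let $d(x,x')\le\delta^{1/\beta}$ and $C_1\delta\le r\le R$. If $\pi,\pi'\in\Pi$ satisfy $\|\pi'-\pi^*\|_Q\le\kappa r$ and $r/2\le\|\pi-\pi^*\|_Q\le3r$, then*
$$\mathbb E_{x'}(f_{\pi'}-f_\pi)(V)\ge c_1r^2.$$

*Proof of Lemma 1.* Write $g_u=g_u(\cdot|x')$ and $\theta(u)=\Theta_u(x')$. We have
$$\mathbb E_{x'}f_\pi(V)=b^{-k}\int_Q(g_u*H_h)(\pi(u))\,du.$$
The kernel $H$ is a Schwartz function of integral one whose moments of positive order vanish. So $g_u*H_h-g_u$ has Lipschitz constant at most $Ch^{s-1}=C\delta$. Replacing $g_u*H_h$ by $g_u$ therefore changes the difference in the lemma by at most $C\delta r$.

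Since $g_u'$ is $L$-Lipschitz and vanishes at $\theta(u)$, (5) gives
$$g_u(\pi'(u))\ge g_u(\theta(u))-L\kappa^2r^2-LR^2\delta^2.$$
Since $|\pi-\theta|\le4R$ on $Q$, condition **A3**(ii) and (5) give
$$g_u(\pi(u))\le g_u(\theta(u))-\frac1{16LR^2}\Big(\tfrac12(\pi-\pi^*)(u)^2-R^2\delta^2\Big).$$
After rescaling $Q$ to the unit cube, equivalence of norms on $\Pi$ shows that the average of $(\pi-\pi^*)^2$ over $Q$ is at least $cr^2$. Hence
$$\mathbb E_{x'}(f_{\pi'}-f_\pi)(V)\ge3c_1r^2-L\kappa^2r^2-C(\delta r+\delta^2),$$
with $c_1$ and $C$ independent of $\kappa$. Choose $\kappa$ with $L\kappa^2\le c_1$, and then $C_1$ large. $\square$

**Proof of Theorem 1.** Fix a cube, a block and a constant $A\ge\max(C_1,2)$. For each $j$ with $r_j\ge A\delta$, choose a deterministic $\pi_j'\in\Lambda_j$ within $\kappa r_j$ of $\pi^*$. Say that the block *fails* if, for one of these $j$, some $\pi\in\Lambda_j$ satisfies
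$$r_j/2\le\|\pi-\pi^*\|_Q\le3r_j\qquad\text{and}\qquad\sum_{i\in\text{block}}(f_{\pi_j'}-f_\pi)(V_i)\le0.$$

By comparison of volumes, at most $(1+6/\kappa)^{\dim\Pi}$ points of $\Lambda_j$ meet the first condition. For each of them, decompose the sum along the filtration $(\mathcal H_l)$. By Lemma 1, its predictable part is at least $c_1\nu r_j^2$. By Proposition 1, its martingale part has conditional variance at most $C\nu\sigma^2r_j^2$. By Chebyshev's inequality, the probability of failure, given the past at the start of the block, is at most
$$\sum_{j:\,r_j\ge A\delta}\frac{C\sigma^2}{\nu r_j^2}\le\frac C{A^2}.$$
We fix $A$ so that this is at most $(2e)^{-2}$.

Suppose that the block does not fail. By (5), $\|\hat\pi_0-\pi^*\|_Q\le r_0$. Assume that $\|\hat\pi_j-\pi^*\|_Q\le r_j$ and $r_j\ge A\delta$. Then $\pi_j'$ is a candidate at step $j$, and every candidate lies within $3r_j$ of $\pi^*$. Candidates at distance at least $r_j/2$ from $\pi^*$ have a smaller criterion than $\pi_j'$. Thus $\|\hat\pi_{j+1}-\pi^*\|_Q\le r_{j+1}$.

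The induction reaches the first index $j_*$ with $r_{j_*}<A\delta$, and $j_*\le J$. The remaining steps move the estimate by at most $4r_{j_*}$ in total. Consequently
$$\|\hat\pi_J-\Theta_\cdot(x)\|_Q\le(5A+C_0)\delta.$$

If fewer than $B/2$ blocks fail, the pointwise median obeys the same bound. By successive conditioning, the probability that at least $B/2$ blocks fail is at most $2^B(2e)^{-B}=e^{-B}$. A union bound over the cubes ends the proof. $\square$

**Proof of Corollary 1.** Write $S_n=S_n(\delta_n^{1/\beta})$. If $A$ is large, (2) and (3) show that, almost surely, $S_n\ge4B_n\nu$ for large $n$. Successive conditioning gives $\mathbb E\exp\{-M_n+(1-e^{-1})S_n\}\le1$. Therefore
$$\mathbb P(M_n<B_n\nu,\ S_n\ge4B_n\nu)\le e^{-B_n\nu}\le n^{-2}.$$
Since $\delta_n\ge1/n$ for large $n$, we also have $(2/b)^ke^{-B_n}\le2^kn^{-2}$. Apply Theorem 1 and the Borel–Cantelli lemma. $\square$

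The lower bounds need some more notation. Let $\mathfrak n_k$ be the standard normal density on $\mathbb R^k$, and let $p_0(y,w)=\mathfrak n(y)\mathfrak n_k(w)$. Put
$$\mathcal Rp(u,y)=\int p(y-\langle u,w\rangle,w)\,dw.$$
If $V$ has density $p$, then $g_u=\mathcal Rp(u,\cdot)$. In particular, $g_u^0=\mathcal Rp_0(u,\cdot)$ is the $N(0,1+|u|^2)$ density. Let $I=[-1/2,1/2]$.

**Lemma 2.** *There are $c_*,L_0>0$, depending only on $k$ and $s$, with the following property. Suppose that $\int\eta=0$, that $|\eta|\le p_0/2$, and that for all $u\in U$ the function $\mathcal R\eta(u,\cdot)$ is smooth with $C^s$ norm at most $c_*/16$. Then the density $p_0+\eta$ satisfies **A2** and **A3**(i)–(ii) with $L=L_0$. Moreover, $-L_0\le g_u''\le-c_*$ on $I$, and the mode is the only zero of $g_u'$ in $I$.*

*Proof of Lemma 2.* Choose $c_*$ such that $(g_u^0)''\le-2c_*$ on $I$ for all $u\in U$. Then $g_u^0(0)-g_u^0(y)\ge c_*/4$ outside $I$.

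The perturbed density has $g_u''\le-c_*$ on $I$ and $|g_u'(0)|\le c_*/16$. So $g_u'$ has a unique zero $\theta$ in $I$, and $g_u(\theta)-g_u(y)\ge c_*(y-\theta)^2/2$ on $I$. Outside $I$, we have $g_u(\theta)-g_u(y)\ge g_u(0)-g_u(y)\ge c_*/8$. The remaining bounds are immediate. $\square$

**Proof of Theorem 2.**

*Step 1: building blocks.* We use one of the two profiles
$$\chi(y)=ye^{-y^2/2}\qquad\text{or}\qquad\chi(y)=\chi^\epsilon(y)=\frac{\mathfrak n(y+\epsilon)-\mathfrak n(y)}\epsilon,\quad0<\epsilon\le1.$$
Both have integral zero and satisfy $|\chi^{(j)}(y)|\le C_je^{-y^2/4}$, uniformly in $\epsilon$. Let
$$\Gamma(v,z)=\int\chi(z-\langle v,w\rangle)\,\mathfrak n_k(w)\,dw.$$
Every partial derivative of $\Gamma$ is bounded on $\mathbb R^k\times\mathbb R$. For $\lambda,y_0\in[0,1]$, $0<t\le1/4$ and $0<\rho\le1$, define
$$\eta_{t,\rho}(y,w)=t\rho^{-k}\,\chi\Big(\frac{y+\lambda w_1-y_0}t\Big)\,\mathfrak n_k\Big(\frac w\rho\Big).$$
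This function has integral zero, and
$$\mathcal R\eta_{t,\rho}(u,y)=t\,\Gamma\Big(\frac\rho t(u-\lambda e_1),\frac{y-y_0}t\Big).\tag{6}$$
If $\rho\le1/4$ or $\lambda=0$, then
$$|\eta_{t,\rho}|\le Ct\rho^{-k}p_0,\qquad\|\eta_{t,\rho}\|_1\le Ct^2,\qquad\|\mathcal R\eta_{t,\rho}(u,\cdot)\|_{C^s}\le Ct^{1-s}.\tag{7}$$
The first bound follows by comparing Gaussian exponents, using $y^2\le3(y+\lambda w_1-y_0)^2+3\lambda^2|w|^2+3$. The second is a change of variables, and the third follows from (6).

*Step 2: choice of scales.* Put $\bar b=\max(b,h)$, and define a set $\mathcal T\subset[h/4,\bar b/4]$ as follows.

- If $\gamma\le s-1$ or $k\le2$, let $\mathcal T=\{h/4\}$.
- If $\gamma>s-1$ and $k\ge4$, let $\mathcal T=\{b/4\}$.
- If $\gamma>s-1$ and $k=3$, let $\mathcal T=\{2^{-j}b/4:\ j\ge0,\ 2^{-j}\ge\max(h/b,\sqrt\delta)\}$. Here $|\mathcal T|\asymp\log(1/\delta)$.

Let $\bar\eta=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\eta_{t,t/\bar b}$. We claim that
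$$\delta|\bar\eta|\le Cp_0,\qquad\delta\,\|\mathcal R\bar\eta(u,\cdot)\|_{C^s}\le C,\qquad\int\frac{\bar\eta^2}{p_0}\le\frac C{\sigma^2}.\tag{8}$$

By (7), the first bound holds if $\delta t(\bar b/t)^k\le C$ on $\mathcal T$. This is clear when $t=\bar b/4$. It follows from $h\ge\delta$ when $k\le2$, and from $t\ge b\sqrt\delta/4$ in the multiscale case. The second bound follows from $t\ge h/4$.

For the third, (7) gives, for $t'\le t$,
$$\int\frac{|\eta_{t,t/\bar b}\,\eta_{t',t'/\bar b}|}{p_0}\le C\,\bar b^{\,k}t^{1-k}t'^2.$$
When $\mathcal T$ is a singleton, the right side is at most $C/\sigma^2$. In the multiscale case it equals $Cb^3(t'/t)^2$, and its average over all pairs is at most $Cb^3/|\mathcal T|$. This proves (8).

*Step 3: the hypotheses to be tested.* We specify the law of $V$, and obtain $Z$ through the right inverse. Under the null hypothesis, $V$ has density $p_0$ for every $x'$, so that all the modes are zero. Under an alternative, it has density $p_0\pm\epsilon\bar\eta$, where
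$$\epsilon=\epsilon(x')=\omega\big(\delta-d(x,x')^\beta\big)_+$$
and $\omega$ is a small constant. The density is $p_0$ when $\epsilon=0$. By (8), Lemma 2 applies.

The Kullback–Leibler divergence is bounded by the chi-square divergence. Under the hypothesis of (i), the divergence of the law of the sample under an alternative from its null law is therefore at most
$$C\,nF_x(\delta^{1/\beta})\,\omega^2\delta^2/\sigma^2\le C\omega^2\log(e/b).\tag{9}$$

*Step 4: part (i) for $\gamma=\infty$.* Here $\bar b=1$. Take $\chi=\chi^\epsilon$, $\lambda=0$, $y_0=\epsilon$ and the density $p_0-\epsilon\bar\eta$. The identity $p_0(y+\epsilon,w)=p_0(y,w)+\epsilon\chi^\epsilon(y)\mathfrak n_k(w)$ yields
$$(g_u^0)'(\epsilon)=\epsilon\,\partial_z\Gamma(u,0).\tag{10}$$
By (6), $\partial_y\mathcal R\bar\eta(u,\epsilon)=\partial_z\Gamma(u,0)$. Hence $g_u'(\epsilon)=0$, and Lemma 2 shows that $\Theta_u(x')=\epsilon(x')$ for every $u$. Thus **A3**(iii) and **A4** hold.

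For small $\omega$, the bound (9) is at most $1/2$. By Pinsker's inequality, the two laws of the sample are then within $1/2$ in total variation. Their modes at $x$ differ by $\omega\delta$, which proves (i) in this case.

*Step 5: part (i) for $\gamma<\infty$.* Take $\chi(y)=ye^{-y^2/2}$, $y_0=0$ and the density $p_0+\epsilon\bar\eta$. With $v=(u-\lambda e_1)/\bar b$, we have
$$g_u'(y)=(g_u^0)'(y)+\frac\epsilon{|\mathcal T|}\sum_{t\in\mathcal T}\partial_z\Gamma(v,y/t),\qquad\partial_z\Gamma(v,0)=(1+|v|^2)^{-3/2}.$$
The bounds on $g_u''$ in Lemma 2 give
$$L_0^{-1}\epsilon\,(1+|v|^2)^{-3/2}\le\Theta_u\le c_*^{-1}\epsilon\,(1+|v|^2)^{-3/2}.\tag{11}$$
Implicit differentiation gives $|\partial_\epsilon\Theta_u|\le C$, so **A3**(iii) holds for small $\omega$.

To check **A4**, note that $\vartheta=\Theta_u/\epsilon\in[0,1/c_*]$ solves
$$\vartheta\int_0^1(g^0_{\lambda e_1+\bar bv})''(r\epsilon\vartheta)\,dr+\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\partial_z\Gamma(v,\vartheta\epsilon/t)=0.$$
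Since $\bar b\le1$ and $\epsilon/t\le4$, each partial derivative of the left side in $(v,\vartheta)$ is bounded, uniformly in $\delta$, $\epsilon$ and $\lambda$. At the solution, its derivative in $\vartheta$ equals $g_u''(\Theta_u)\le-c_*$. By the implicit function theorem, each derivative of $v\mapsto\vartheta$ is uniformly bounded. So the derivatives of order $j$ of $u\mapsto\Theta_u$ are at most $C_j\epsilon\bar b^{-j}$. By interpolation, its $C^\gamma$ norm is at most $C\epsilon\bar b^{-\gamma}\le C\omega$, and **A4** holds.

Now let $\lambda$ range over the multiples of $A\bar b$ in $[0,1]$, where $A$ is a constant with $(1+A^2)^{3/2}\ge2L_0/c_*$. Evaluating (11) at $u=\lambda e_1$ shows that the mode maps at $x$ of any two of these alternatives differ by at least $\omega\delta/(2L_0)$ in sup norm. For small $\delta$, their number $K$ satisfies $\log K\ge c\log(1/\delta)$.

By Fano's inequality and (9), any test among these alternatives has average error at least
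$$1-\frac{C\omega^2\log(e/b)+\log2}{\log K}.$$
This exceeds $1/4$ when $\omega$ and $\delta$ are small, which proves (i).

*Step 6: part (ii).* Let $\chi=\chi^\epsilon$, $\lambda=0$ and $y_0=\epsilon$, as in Step 4. Let $\ell\ge1$ be the least integer with $4^{-\ell}\le h$. As alternative we use $p_0-\epsilon\eta^\sharp$, where
$$\eta^\sharp=\sum_{j=1}^{\ell}\eta_{4^{-j},1/4}-\sum_{j=1}^{\ell-1}\eta_{4^{-j},1}.$$
By (7), $|\eta^\sharp|\le Cp_0$ and $\|\mathcal R\eta^\sharp(u,\cdot)\|_{C^s}\le C4^{\ell(s-1)}\le C/\delta$. So Lemma 2 applies for small $\omega$. By (6), the derivative at $\epsilon$ telescopes:
$$\partial_y\mathcal R\eta^\sharp(u,\epsilon)=\sum_{j=1}^{\ell}\partial_z\Gamma(4^{j-1}u,0)-\sum_{j=1}^{\ell-1}\partial_z\Gamma(4^ju,0)=\partial_z\Gamma(u,0).$$
In view of (10), we again have $\Theta_u(x')=\epsilon(x')$ for every $u$. So **A2**–**A4** hold with $\gamma=\infty$.

At $u=0$, however, the expression (6) does not depend on $\rho$, and all the terms but the finest cancel. The conditional density of $Y$ is therefore
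$$\mathfrak n(y)-\epsilon t\,\chi^\epsilon\big((y-\epsilon)/t\big),\qquad t=4^{-\ell}.$$
Its chi-square divergence from $\mathfrak n$ is at most $C\epsilon^2h^3$. The Kullback–Leibler divergence between the two laws of $(X_i,Y_i)_{i\le n}$ is thus at most $C\omega^2nF_x(\delta^{1/\beta})\delta^2h^3\le C\omega^2$. We conclude as in Step 4. $\square$

For Theorem 3, let $\mu(x')=(\psi_j(m(x')))_{0\le j\le k}$. By **A2**, $\mathbb E_{x'}|V-z|^{-r}\le C_r$ for all $z\in\mathbb R^{k+1}$ and $0<r<k+1$. Hölder's inequality with the condition on $\alpha$, followed by the Cauchy–Schwarz inequality, then gives
$$\mathbb E_{x'}\frac{(1+\|Z-m(x')\|)^2}{|V-z|^6}\le C,\qquad\mathbb E_{x'}\frac{1+\|Z-m(x')\|}{|V-z|^4}\le C.\tag{12}$$
The next lemma identifies the modal curve as a weighted mean.

**Lemma 3.** *Under **A2** and **A5**, for $d(x,x')\le1$,*
$$\mathbb E_{x'}\big[\,|V-\mu(x')|^{-3}(Z-m(x'))\,\big]=0.$$

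*Proof of Lemma 3.* Fix $\zeta\in F$ and $\epsilon>0$. Put $S=\langle\zeta,Z-m(x')\rangle$, $D=|V-\mu(x')|$ and $\Xi=(V-\mu(x'),\epsilon S)\in\mathbb R^{k+2}$. By **A5**, for almost every $a\in\mathbb R^{k+2}$, the variable $\langle a,\Xi\rangle$ has a continuous density $\tilde g_a$ that is maximal at zero.

Let $\mathfrak n^t$ be the $N(0,t^2)$ density. For $z\in\mathbb R^{k+2}$, Fubini's theorem gives
$$\frac1{\sqrt{2\pi}}\,\mathbb E\big(|\Xi-z|^2+t^2\big)^{-1/2}=\int(\tilde g_a*\mathfrak n^t)(\langle a,z\rangle)\,\mathfrak n_{k+2}(a)\,da\le\int\tilde g_a(0)\,\mathfrak n_{k+2}(a)\,da.$$
Applying Fatou's lemma to the equality at $z=0$, as $t\to0$, shows that the last integral is at most $(2\pi)^{-1/2}\mathbb E|\Xi|^{-1}$. Letting $t\to0$ for a general $z$, we obtain
$$\mathbb E|\Xi-z|^{-1}\le\mathbb E|\Xi|^{-1}<\infty.$$

In particular, $r\mapsto\mathbb E(D^2+(\epsilon S-r)^2)^{-1/2}$ is maximal at $r=0$. The derivative of the integrand is bounded by the integrable variable $D^{-2}$, so
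$$\mathbb E\big[S\,(D^2+\epsilon^2S^2)^{-3/2}\big]=0.$$
By (12), $|S|D^{-3}$ is integrable. Letting $\epsilon\to0$ gives $\mathbb E[SD^{-3}]=0$, and $\zeta$ was arbitrary. $\square$

**Proof of Theorem 3.** By **A3**(ii) and **A5**, $\Theta_u(x)=\mu_0(x)+\sum_ju_j\mu_j(x)$. Theorem 1 therefore gives $|\hat\mu-\mu(x)|\le C\delta$ outside an event of probability at most $2^ke^{-B}$.

Fix $z$ with $|z-\mu(x)|\le C\delta$ and $x'$ with $d(x,x')\le\delta^{1/\beta}$. Then $|z-\mu(x')|\le C\delta$ and $\|m(x')-m(x)\|\le L\delta$. Using Lemma 3, the bounds (12) and the inequality $|r^{-3}-r'^{-3}|\le3|r-r'|(r^{-4}+r'^{-4})$, we get
$$\big\|\mathbb E_{x'}\big[|V-z|^{-3}(Z-m(x))\big]\big\|\le C\delta.$$
Jensen's inequality gives $\mathbb E_{x'}|V-z|^{-3}\ge(\mathbb E_{x'}|V-z|)^{-3}\ge c$.

Now condition on $\mathcal H_{B\nu+1}$, which determines $\hat\mu$, and take $z=\hat\mu$. The error $\hat m-m(x)$ is the ratio of the averages, over $B\nu<l\le2B\nu$, of
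$$|V_{T_l}-z|^{-3}(Z_{T_l}-m(x))\qquad\text{and}\qquad|V_{T_l}-z|^{-3}.$$
The predictable part of the first average has norm at most $C\delta$, and that of the second is at least $c$. By (12) and the orthogonality of martingale differences in a Hilbert space, both martingale parts have mean squared norm at most $C/(B\nu)\le C\delta^2/B$.

By Chebyshev's inequality, these martingale parts are at most $\delta$ and $c/2$ respectively, outside an event of probability at most $C/B$. Off the exceptional events, $\|\hat m-m(x)\|\le C\delta$. $\square$

## REFERENCES

Arias-Castro, E., Qiao, W. and Zheng, L. (2021). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870.

Bouzebda, S., Chaouch, M. and Laïb, N. (2016). Limiting law results for a class of conditional mode estimates for functional stationary ergodic data. *Math. Methods Statist.* 25.

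Chacón, J. E. (2020). The modal age of statistics. *Int. Stat. Rev.* 88.

Chaouch, M., Laïb, N. and Louani, D. (2014). Rate of uniform consistency for a class of mode regression on functional stationary ergodic data. Application to electricity consumption. arXiv:1407.1991.

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* 44.

Dabo-Niang, S. and Laksaci, A. (2007). Estimation non paramétrique du mode conditionnel pour variable explicative fonctionnelle. *C. R. Math.* 344.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Ho, N. and Walker, S. G. (2021). Multivariate smoothing via the Fourier integral theorem and Fourier kernel. arXiv:2012.14482.

Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the mode. *J. Econometrics* 170.

Lee, M.-J. (1993). Quadratic mode regression. *J. Econometrics* 57.

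Makai, E., Martini, H. and Ódor, T. (2000). Maximal sections and centrally symmetric bodies. *Mathematika* 47.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.* 26.

Yao, W., Lindsay, B. G. and Li, R. (2012). Local modal regression. *J. Nonparametr. Stat.* 24.

Yuan, Z. and Dette, H. (2022). Exponential inequalities for some mixing processes and dynamic systems. arXiv:2208.11481.
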